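\documentclass[peerreview, 11pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathbb{S}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mov}{\mathrm{mov}}
\newcommand{\cyc}{\mathrm{cyc}}

\begin{document}

\title{A Diametric Theorem for Large Symmetric Groups in the Cayley Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Two permutations are at Cayley distance $d$ if $d$ transpositions, and no fewer, turn one into the other. Let $\cG_{n,d}$ be the graph joining the permutations of length $n$ that are at distance at most $d$. Its independent sets are permutation codes, and Nguyen improved the Gilbert--Varshamov bound by showing that it has few triangles. We determine its clique number for all $d\le n-2$, provided that $n$ exceeds an absolute constant. The maximum is attained by the radius-$r$ neighbourhood of the alternating group $\bA_m$ (for even $d$) or the symmetric group $\cS_m$ (for odd $d$), for some $m\ge2$ with
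\[ m+2r=2\lfloor d/2\rfloor+2. \]
Balls, or double balls for odd $d$, are optimal up to $d=(c_0+o(1))n^{2/3}$ and no further, where $c_0=2.668\ldots$. The proof combines spread families, hypercontractivity and a count of alternating cycles.
\end{abstract}

\section{Introduction}

A permutation code with minimum Cayley distance $d+1$ is an independent set in the graph $\cG_{n,d}$, whose edges join permutations that differ by at most $d$ transpositions. Nguyen~\cite{nguyen} counted the triangles of $\cG_{n,d}$ for fixed $d$ and thereby gained a factor $\log n$ over the Gilbert--Varshamov bound. Since this graph is so poor in triangles, it is natural to ask how large its cliques can be, and what the largest ones look like. A clique is a set of Cayley diameter at most $d$, also called an \emph{anticode}. The sphere-packing and Singleton bounds both come from anticodes, namely balls and subgroups; see~\cite{abiad} for these and other upper bounds in the Cayley metric.

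For words in the Hamming metric, the largest anticodes were found by Kleitman~\cite{kleitman} and by Ahlswede and Khachatrian~\cite{ak}. For permutations in the Hamming metric, the question is the intersection problem of Frankl and Deza~\cite{fd}. After a long line of work including~\cite{efp,kz}, Keller, Kupavskii, Lifshitz and Sheinfeld~\cite{kkls} solved it for all large $n$. Permutation anticodes have also been studied in the $\ell_\infty$, Kendall and Ulam metrics~\cite{st,be,dd}. We know of no earlier treatment of the Cayley metric. The Hamming result does not settle it, because a set of Cayley diameter $d$ may have Hamming diameter $2d$. For $d\ge n/2$ this is no restriction at all.

In this paper, we find the clique number of $\cG_{n,d}$ for every $d\le n-2$ once $n$ exceeds an absolute constant. For even $d$ we also find all largest cliques. They are balls until $d$ is about $2.668\,n^{2/3}$, then neighbourhoods of large alternating subgroups, and finally, from about $d=n/\sqrt3$ on, the subgroups themselves, all up to translation.

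We use the spread approximation method of Kupavskii and Zakharov~\cite{kz}. The ideas of improving an approximation repeatedly and of tracking moved points appear in~\cite{kkls}. Spreadness yields permutations that disagree everywhere, but we need permutations whose quotient has at most two cycles. For this we combine hook characters with a density increment, as Kane, Lovett and Rao~\cite{klr} did for the Birkhoff polytope, and we apply an inequality of Keevash and Lifshitz~\cite{kl}. The link between the two methods is Lemma~\ref{lem:count}, which shows that a permutation rarely closes many cycles with each of two disjoint matchings.

Section~\ref{sec:results} fixes notation and states the results. Section~\ref{sec:graph} collects the tools, which concern layers around a subgroup, spread families and alternating cycles. Section~\ref{sec:proof} proves the two theorems.

\section{Basic Notation and Statement of Results}\label{sec:results}

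We write $[n]=\{1,\dots,n\}$ and $\cS_n$ for the symmetric group on $[n]$. Products are read from right to left, and logarithms are natural. Let $\|\pi\|$ be $n$ minus the number of cycles of $\pi$, fixed points included. By Cayley's formula, the Cayley distance is $d_C(\pi,\sigma)=\|\pi^{-1}\sigma\|$. It is even exactly when $\pi$ and $\sigma$ have the same sign. A \emph{translate} of $F\subseteq\cS_n$ is a set $\alpha F\beta$ with $\alpha,\beta\in\cS_n$. Translation preserves distances.

\begin{definition}
Let $\omega(n,d)$ be the clique number of $\cG_{n,d}$, that is, the largest size of a subset of $\cS_n$ of Cayley diameter at most $d$.
\end{definition}

Since $\cS_n$ has diameter $n-1$, only $d\le n-2$ is of interest. For $M\subseteq[n]$, let $\cS_M$ be the subgroup fixing every point outside $M$, and let $\bA_M$ be its even part. We identify $\cS_m,\bA_m$ with $\cS_{[m]},\bA_{[m]}$. Let $N_r(H)$ be the set of permutations within distance $r$ of some element of $H$.

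The set $N_r(\cS_m)$ has diameter at most $m-1+2r$. If $m$ is even, then $\bA_m$ contains no $m$-cycle, so $N_r(\bA_m)$ has diameter at most $m-2+2r$. Note that $N_r(\bA_2)$ is a ball, and $N_r(\cS_2)$ is a \emph{double ball}, the union of two balls with adjacent centres. With $e_r$ denoting the elementary symmetric polynomial, put
\[ \ell(m,r)=m!\,e_r(m,m+1,\dots,n-1). \]
Lemma~\ref{lem:layers} below gives, for $m\ge2$,
\begin{equation}\label{eq:sizes}
|N_r(\cS_m)|=\sum_{j\le r}\ell(m,j),\qquad |N_r(\bA_m)|=\frac{\ell(m,r)}2+\sum_{j<r}\ell(m,j).
\end{equation}
Our main result is that one of these sets is always optimal when $n$ is large.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $0\le d\le n-2$ and $D=2\lfloor d/2\rfloor+2$. Put $H_m=\bA_m$ for even $d$ and $H_m=\cS_m$ for odd $d$. Then
\begin{equation}\label{eq:main}
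\omega(n,d)=\max\{|N_r(H_m)| : m\ge2,\ r\ge0,\ m+2r=D\}.
\end{equation}
For even $d$, every largest clique is a translate of one of these sets. For odd $d$, each of the two sign classes of a largest clique is a translate of $N_r(\cS_m)\cap\bA_n$ for some maximizing pair $(m,r)$.
\end{theorem}

The second theorem locates the maximum. Let $w=16.80\ldots$ be the root of $w\log w=3(w-1)$ with $w>1$, and let $c_0=w(w-1)^{-2/3}=2.668\ldots$.

\begin{theorem}\label{thm:phases}
Fix $\varepsilon>0$, let $n$ be sufficiently large, and let $2\le d\le n-2$.
\begin{enumerate}
\item[(i)] If $d\le(c_0-\varepsilon)n^{2/3}$, the maximum in \eqref{eq:main} is attained only at $m=2$. If $d\ge(c_0+\varepsilon)n^{2/3}$, it is not attained at $m=2$.
\item[(ii)] If $d\ge(1/\sqrt3+\varepsilon)n$, it is attained only at $r=0$, so $\omega(n,d)$ is $(d+2)!/2$ for even $d$ and $(d+1)!$ for odd $d$. If $d\le(1/\sqrt3-\varepsilon)n$, it is not attained at $r=0$.
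\item[(iii)] If $d/n^{2/3}\to\infty$ and $d/n\to0$, then $\omega(n,d)=D!\exp\big((1+o(1))n^2/(2d^2)\big)$.
\end{enumerate}
\end{theorem}

Let $C(n,d+1)$ be the largest size of a code with minimum Cayley distance at least $d+1$. Such a code meets each translate of a clique at most once, so
\[ C(n,d+1)\le n!/\omega(n,d). \]
Theorem~\ref{thm:main} thus identifies the best code--anticode bound for large $n$. In the range of (iii), this bound improves the Singleton bound $n!/(d+1)!$ by a factor of at least $\exp((1+o(1))n^2/(2d^2))$.

\section{Graph Theory Perspective}\label{sec:graph}

From now on $n$ is large, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We often use the bound $(x)_j\ge(x/e)^j$ for the falling factorial, valid for integers $0\le j\le x$.

\subsection{Layers around a subgroup}

For $M\subseteq[n]$, possibly empty, let $\pi_M\in\cS_M$ be obtained by deleting the points outside $M$ from the cycles of $\pi$. Put
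\[ r_M(\pi)=\|\pi\|-\|\pi_M\|=n-|M|-\#\{\text{cycles of $\pi$ disjoint from $M$}\}. \]
The \emph{layer} $L(M,r)$ is $\{\pi:r_M(\pi)=r\}$. Let $\mov_M(\pi)$ be the set of points outside $M$ that $\pi$ moves. It has at most $2r_M(\pi)$ elements. For $M\subseteq N$ we have $(\pi_N)_M=\pi_M$, and so
\begin{equation}\label{eq:tower}
r_M(\pi)=r_N(\pi)+r_M(\pi_N),\qquad 0\le r_M(\pi_N)\le|N\setminus M|.
\end{equation}

When $M=[m]$, we can rebuild $\pi$ from $\pi_M$ in steps $i=m+1,\dots,n$, as in the Chinese restaurant process. Either $\pi_{[i]}=\pi_{[i-1]}$, or $\pi_{[i]}=\pi_{[i-1]}(i\ a)$ for a unique $a=a_i(\pi)<i$. In the second case we call $i$ \emph{active} for $\pi$. Every sequence of choices occurs exactly once. There are $r_M(\pi)$ active points, and all of them lie in $\mov_M(\pi)$. Step $i$ is \emph{exceptional} for $\pi,\sigma$ if $i$ is active for both, and $a_i(\pi),a_i(\sigma)$ lie in the same cycle of $\pi_{[i-1]}^{-1}\sigma_{[i-1]}$.

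\begin{lemma}\label{lem:layers}
Let $|M|=m$ and $\pi,\sigma\in\cS_n$.
\begin{enumerate}
\item[(a)] The functions $r_M$ and $\mov_M$ are constant on the coset $\cS_M\pi$. For $\gamma\in\cS_M$ we have $(\gamma\pi)_M=\gamma\pi_M$ and $d_C(\pi,\gamma)=r_M(\pi)+d_C(\pi_M,\gamma)$.
\item[(b)] $|L(M,r)|=\ell(m,r)$.
\item[(c)] Relabel so that $M=[m]$, and let $x$ be the number of exceptional steps. Then $x\le|\mov_M(\pi)\cap\mov_M(\sigma)|$ and
\[ d_C(\pi,\sigma)=d_C(\pi_M,\sigma_M)+r_M(\pi)+r_M(\sigma)-2x. \]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
An orbit of $\gamma\pi$ follows $\pi$ until it lands in $M$, and then $\gamma$ is applied. Hence $(\gamma\pi)_M=\gamma\pi_M$, and the cycles disjoint from $M$ are unchanged. Applying this to $\gamma^{-1}\pi$ gives the distance formula in (a). Part (b) counts the choices in the rebuilding process.

For (c), put $\tau=\pi_{[i-1]}^{-1}\sigma_{[i-1]}$, which fixes $i$. If $i$ is active for exactly one of $\pi,\sigma$, step $i$ merges the fixed point $i$ into another cycle, and the distance grows by one. If $i$ is active for both, the new quotient is $(i\ a_i(\pi))\,\tau\,(i\ a_i(\sigma))$. The right factor merges $i$ into the cycle of $a_i(\sigma)$. The left factor then splits that cycle if the step is exceptional, and merges two cycles otherwise.
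\end{IEEEproof}

We next compare the sizes of layers. For $2\le D\le n$, put
\[ \bar m=\max(m,2),\qquad \dim(m,r)=\bar m+2r,\qquad \Lambda(D)=\max\{\ell(m,r):\dim(m,r)=D\}. \]
Note that $\Lambda(D)\ge\ell(D,0)=D!$. We will use the identity
\begin{equation}\label{eq:esym}
r\,e_r(x)=\sum_{|S|=r-1}\Big(\prod_{i\in S}x_i\Big)\sum_{i\notin S}x_i .
\end{equation}

\begin{lemma}\label{lem:sizes}
Let $2\le D\le n$ and $\Lambda=\Lambda(D)$. In (c) and (d), let $D$ be even.
\begin{enumerate}
\item[(a)] If $\dim(m,r)\le D+k$ for an integer $0\le k<r$, then
$\ell(m,r)\le D!\,n^k\big(e^3n(n-m)/(rD^2)\big)^r$.
\item[(b)] If $\dim(m,r)=D$, $r\ge1$ and $\ell(m,r)\ge D!/4$, then $rD^2=O(n^2)$, $r=O(n^{2/3})$ and $n-m=\Omega(n)$.
\item[(c)] Let $j\ge0$. If $\dim(m,r)=D+j$, then $\ell(m,r)\le\Lambda n^j$. If $\dim(m,r)=D-j$, then $\ell(m,r)\le\Lambda n^{-\lfloor j/2\rfloor}$. If $\dim(m,r)=D-1$, then $\ell(m,r)\le\Lambda/(m+1)+\Lambda/n$.
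\item[(d)] If $m<n^{0.1}$ and $2r+2\le D+a-m/2$ with $a\ge0$, then $\ell(m,r)\le\Lambda n^{a-0.15m}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We have $m\le D-(2r-k)$, so $m!\le D!\,(e/D)^{2r-k}\le D!\,n^k(e/D)^{2r}$. Also $e_r(m,\dots,n-1)\le(n(n-m))^r/r!\le(en(n-m)/r)^r$.

(b) Part (a) with $k=0$ gives $rD^2\le4e^3n(n-m)$. Now use $D\ge r$ and $D\ge m$.

(c) The first bound follows by induction on $j$. If $m\ge3$, use $\ell(m,r)\le m\,\ell(m-1,r)$. If $m\le2$, then $j$ is even, and we use $\ell(m,r)\le n^2\ell(m,r-1)$.

Next we show that $\Lambda(E+2)\ge n\Lambda(E)$ for all $2\le E\le n-2$. Let $(m,r)$ attain $\Lambda(E)$. If $r=0$ and $m>n/2$, then $\ell(m+2,0)\ge n\,\ell(m,0)$. Otherwise, (b) and \eqref{eq:esym} give
\[ \ell(m,r+1)\ge\frac1{r+1}\binom{n-m-r}{2}\ell(m,r)\ge n\,\ell(m,r). \]
If $\dim(m,r)=D-1$, then $m\ge3$, and the third bound follows from
\begin{equation}\label{eq:rec}
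(m+1)\,\ell(m,r)=\ell(m+1,r)+m\,\ell(m+1,r-1).
\end{equation}
In particular $\Lambda(D-1)\le\Lambda$ when $D\ge4$. Together with $\Lambda(E+2)\ge n\Lambda(E)$, this gives the second bound.

(d) Put $j=2r+2-D$, which is even. By (c),
$\ell(m,r)\le m!\,\ell(0,r)\le n^{0.1m}\Lambda n^{\max(j,j/2)}$, and $\max(j,j/2)\le a-m/4$.
\end{IEEEproof}

\subsection{Spread families}

A random set $X$ is \emph{$R$-spread} if $\Pr(Z\subseteq X)\le R^{-|Z|}$ for every set $Z$. After conditioning on an event of probability at least $1/2$, it is still $(R/2)$-spread. We use the spread lemma of Alweiss, Lovett, Wu and Zhang~\cite{alwz}, as sharpened in~\cite{fknp}.

\begin{lemma}[\cite{alwz,fknp}]\label{lem:spread}
There is a constant $C$ such that the following holds. Let $X$ be a $(C\log n)$-spread random subset of a finite set, with $|X|\le n$. Keep each element of the ground set independently with probability $1/3$. Then, with probability greater than $2/3$, the set of kept elements contains a possible value of $X$.
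\end{lemma}

By colouring the ground set at random with three colours, we see that any two or three such random sets have pairwise disjoint possible values.

The \emph{features} of $\pi$ relative to $M$ are the points of $\mov_M(\pi)$ and the pairs $(i,\pi_M(i))$ with $i\in M$. There are at most $n$ of them. For $F\subseteq\cS_n$, let $F[Z]$ be the set of members having all the features in $Z$. If $Z$ maximizes $R^{|Z|}|F[Z]|$, then $|F[Z]|\ge R^{-|Z|}|F|$, and the features outside $Z$ of a uniform member of $F[Z]$ form an $R$-spread set. The same holds if only points are used as features. The next lemma bounds the size of $Z$.

\begin{lemma}\label{lem:restrict}
Let $2\le D\le n$ be even and let $k\ge1$ be an integer. Suppose that $F\subseteq L(M,r)$, $\dim(|M|,r)\le D+k$ and $|F|\ge\Lambda(D)n^{-k}$. If a set $Z$ of features relative to $M$ satisfies $|F[Z]|\ge n^{-|Z|/100}|F|$, then $|Z|=O(k)$.
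\end{lemma}
\begin{IEEEproof}
Let $m=|M|$, and let $Z$ consist of a set $B$ of points and a set $Y$ of pairs. Put $p=r/(n-m)$, or $p=0$ if $m=n$. Take $\pi$ uniform in $L(M,r)$. By Lemma~\ref{lem:layers}(a), $\pi_M$ is uniform in $\cS_M$ and independent of $\mov_M(\pi)$. By symmetry among the points outside $M$, the probability that $\pi$ has all the features in $Z$ is at most $(2p)^{|B|}/(m)_{|Y|}$, and either factor may be replaced by $1$.

If $m<n^{0.1}$, then Lemma~\ref{lem:sizes}(d) with $a=k+2$ gives $|Y|\le m=O(k)$.

If $p>n^{-0.2}$, we claim that $|B|\le2r=O(k)$. We may assume $r>k$. Then $m+r\le D$, so the bound on $p$ forces $D>n^{0.7}$. Lemma~\ref{lem:sizes}(a) now gives $\ell(m,r)\le\Lambda(D)n^{k-0.1r}$, and hence $r\le20k$.

Thus each of $B$ and $Y$ either has size $O(k)$, or contributes a factor of at most $n^{-0.09}$ per element. Since $\ell(m,r)\le\Lambda(D)n^k$, we obtain
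\[ n^{-|Z|/100-2k}\le|F[Z]|/\ell(m,r)\le n^{-0.09|Z|+O(k)}, \]
and the lemma follows.
\end{IEEEproof}

\subsection{Alternating cycles}

In this subsection we work in $\cS_m$. The \emph{density} of $\cA\subseteq\cS_m$ is $|\cA|/m!$. We view $\pi$ as the perfect matching $\{(i,\pi(i))\}$ of $K_{m,m}$, whose two sides we call rows and columns. For a matching $Y$, let $U_Y=\{\pi:Y\subseteq\pi\}$, and let $\cyc(\pi,Y)$ be the number of cycles in the multigraph $\pi\cup Y$. A common edge counts as a cycle of length two, so $\cyc(\pi,\sigma)=m-d_C(\pi,\sigma)$.

\begin{lemma}\label{lem:count}
Let $m$ be large, let $t\ge1$ be an integer, and let $Y_1,Y_2$ be matchings with at most $t\log^3m$ edges each and no common edge. For uniform $\pi\in\cS_m$,
\[ \Pr(\cyc(\pi,Y_1)\ge t)\le m^{-t/2},\qquad \Pr(\cyc(\pi,Y_1)\ge t\text{ and }\cyc(\pi,Y_2)\ge t)\le m^{-1.2t}. \]
\end{lemma}
\begin{IEEEproof}
Let $I$ be the set of rows covered by $Y_1\cup Y_2$, and put $u=|I|$ and $h=\lceil100\log^3m\rceil$. Form a multigraph from the edges of $\pi$ with rows in $I$ (colour $0$), the edges of $Y_1$ (colour $1$) and the edges of $Y_2$ (colour $2$). A walk is determined by its first vertex and its word of colours.

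Call a word \emph{simple} if it is a concatenation of at most three words of length at most $2h$, each alternating between $0$ and one other colour. There are at most $(8h+1)^3$ simple words. An edge of colour $0$ is \emph{removable} if the current graph has a path with a simple word that joins its row to its column and avoids the edge. Delete removable edges one at a time until none is left.

A cycle of $\pi\cup Y_a$ is \emph{short} if its length is at most $2h$. The cycles of $\pi\cup Y_a$ are disjoint, so if there are at least $t$ of them, then at least $0.99t$ are short. Every short cycle loses an edge. In the first event, therefore, at least $0.99t$ edges are deleted.

For the second event, we claim that no edge $f$ is the only deleted edge both on a short cycle $C_1$ of $\pi\cup Y_1$ and on a short cycle $C_2$ of $\pi\cup Y_2$. Otherwise $P_1=C_1-f$ and $P_2=C_2-f$ are surviving paths from the row of $f$ to its column, starting with colours $1$ and $2$. Follow $P_1$ until it first meets $P_2$ again. The initial segments of the two paths up to this vertex form a cycle. They are not both single edges, because $Y_1\cap Y_2=\emptyset$. So this cycle has an edge of colour $0$, and that edge is still removable, a contradiction.

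Now let each short cycle share one unit equally among its deleted edges. By the claim, no edge receives more than $3/2$. In the second event, therefore, at least $\frac23\cdot1.98t=1.32t$ edges are deleted.

Put $b=\lceil0.9t\rceil$ for the first event and $b=\lceil1.3t\rceil$ for the second. We may assume $b\le u$, since otherwise the event is empty. Record the set of rows of the first $b$ deleted edges, the word used for each of these rows, and the values of $\pi$ on the other rows of $I$. This record determines $\pi$ on $I$. Indeed, let $\pi'$ have the same record, and go through the $b$ rows in the reverse of the order of deletion for $\pi$. The path for the current row uses only edges already known to be present for $\pi'$ as well. So its word leads to the same column for $\pi'$ as for $\pi$.

The probability of the event is thus at most
\[ \binom ub(8h+1)^{3b}\frac{(m)_{u-b}(m-u)!}{m!}=\binom ub\frac{(8h+1)^{3b}}{(m-u+b)_b}\le\left(\frac{e^2(8h+1)^3u^2}{b^2m}\right)^b\le m^{-0.95b}. \]
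Here we used $m-u+b\ge mb/u$ and $u/b=O(\log^3m)$. Both bounds follow.
\end{IEEEproof}

To find pairs with few cycles, we need the following inequality. Norms are taken with respect to the uniform probability measure, and $f^{=j}$ is the projection of $f$ to the isotypic components of the partitions of $m$ with first part $m-j$.

\begin{lemma}[{\cite[Theorem 1.8]{kl}}]\label{lem:kl}
There is a constant $C$ such that the following holds. Let $\cA\subseteq\cS_m$ have density $\mu$, and suppose that $|\cA\cap U_Z|\le q^{|Z|}\mu|U_Z|$ for every matching $Z$, where $q>1$. If $1\le j\le\min(\frac18\log(1/\mu),10^{-5}m)$, then
\[ \|1_{\cA}^{=j}\|_2^2\le\mu^2\big(Cq^2j^{-1}\log(1/\mu)\big)^j. \]
\end{lemma}

\begin{lemma}\label{lem:ham}
There is a constant $c>0$ such that the following holds for large $m$. Let $\nu,\nu'$ be probability measures on $\cS_m$. Suppose that each is supported on permutations of a single sign, gives mass at most $e^{cm}/m!$ to every permutation, and gives mass at most $(18/m)^{|Z|}$ to every $U_Z$. Then their supports contain $\pi$ and $\sigma$, respectively, with $d_C(\pi,\sigma)\ge m-2$.
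\end{lemma}
\begin{IEEEproof}
Let $\rho_j$ be the unitary representation of the hook $(m-j,1^j)$. It has dimension $\binom{m-1}j$, and we write $\chi_j$ for its character. Let $v_j$ be the squared Hilbert--Schmidt norm of $\sum_\pi\nu(\pi)\rho_j(\pi)$. We first show that
\begin{equation}\label{eq:hooks}
\sum_{1\le j\le(m-1)/2}v_j\le\frac12 .
\end{equation}
For $f=m!\,\nu$, the Plancherel formula gives $v_j\le\|f^{=j}\|_2^2/\binom{m-1}j$.

Form a random set $\cA$ by including each $\pi$ independently with probability $e^{-cm}f(\pi)$. For $|Z|=z\le m/2$, the mean of $|\cA\cap U_Z|$ is at most $e^{-cm}18^z(m-z)!$, a quantity that is superexponential in $m$. Apply Chernoff's bound and a union bound over the at most $(m+1)^m$ matchings. With probability at least $1-e^{-m}$, none of these sizes exceeds twice that quantity, and the density of $\cA$ is within a factor $2$ of $e^{-cm}$. In that case Lemma~\ref{lem:kl} applies with $q=72$, its hypothesis being trivial for $z>m/2$. For small $c$ and $1\le j\le cm/10$, Jensen's inequality yields
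\[ \|f^{=j}\|_2^2\le e^{2cm}\,\mathbb E\|1_{\cA}^{=j}\|_2^2\le4\big(2\cdot72^2Ccm/j\big)^j+1. \]
Since $\binom{m-1}j\ge(m/2j)^j$, we get $v_j\le(C'c)^j$ with $C'$ independent of $c$. For $cm/10<j\le(m-1)/2$, we use $\|f\|_2^2\le e^{cm}$ to get $v_j\le e^{cm}(c/4)^{cm/10}$. Choosing $c$ small proves \eqref{eq:hooks}. The same bound holds for the numbers $v_j'$ defined by $\nu'$.

Take independent $\pi\sim\nu$ and $\sigma\sim\nu'$, and put $\tau=\pi^{-1}\sigma$. Suppose first that $\tau$ has sign $(-1)^{m-1}$. Recall that $\sum_{j=0}^{m-1}(-1)^j\chi_j$ equals $m$ on $m$-cycles and vanishes elsewhere. As $\chi_{m-1-j}=\mathrm{sgn}\cdot\chi_j$, the terms $j$ and $m-1-j$ agree at $\tau$. By Cauchy--Schwarz,
\[ m\Pr(\tau\text{ is an $m$-cycle})\ge2-2\sum_{1\le j\le(m-1)/2}\sqrt{v_jv_j'}\ge1 . \]
So some pair has distance $m-1$. If $\tau$ has the other sign, apply this to $\pi$ and $\sigma\,(1\ 2)$, which changes distances by one.
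\end{IEEEproof}

For general dense families, the cycles that cannot be avoided are accounted for by a small matching. Fix a sufficiently large constant $C_1$.

\begin{definition}
Let $\Delta\ge1$. A \emph{$\Delta$-kernel} of $\cB\subseteq\cS_m$ is a matching $Y$ with $|Y|\le C_1\Delta$ and the following property. For every $\cA\subseteq\cS_m$ of density at least $e^{-\Delta}$, there are $\pi\in\cA$ and $\sigma\in\cB$ with $\cyc(\pi,\sigma)\le\cyc(\pi,Y)+2$.
\end{definition}

\begin{lemma}\label{lem:kernel}
The members of $\cB$ that contain no $\Delta$-kernel of $\cB$ form a set of density less than $e^{-\Delta}$.
\end{lemma}
\begin{IEEEproof}
If $C_1\Delta\ge m$, every member of $\cB$ is itself a kernel. So let $\Delta<m/C_1$, which makes $m$ large. Suppose that the lemma fails, and let $\cB_0$ be a set of such members, of a single sign, with density at least $e^{-2\Delta}$.

Choose a matching $Y$ maximizing $2^{-|Y|}|\cB_0\cap U_Y|/|U_Y|$. Then $|Y|\le3\Delta$, and $\cB_1=\cB_0\cap U_Y$ has relative density at least $e^{-2\Delta}$ in $U_Y$. By maximality, a uniform member of $\cB_1$ contains $z$ prescribed further edges with probability at most $2^z/(m-|Y|)_z\le(6/m)^z$. We will show that $Y$ is a kernel, contrary to the choice of $\cB_0$. After a left translation, $U_Y=\cS_M$ for some $M\subseteq[m]$.

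Let $\cA$ have density at least $e^{-\Delta}$. Then so does $\cA'=\{\pi_M:\pi\in\cA\}$ in $\cS_M$. Apply the same maximization to $\cA'$ inside $\cS_M$, and translate on the left by an element of $\cS_M$. We obtain $M'\subseteq M$ with $x:=|M\setminus M'|\le3\Delta$, and a set $\cA_1\subseteq\cA'\cap\cS_{M'}$ whose uniform measure satisfies the hypotheses of Lemma~\ref{lem:ham} in $\cS_{M'}$.

Take $\sigma$ uniform in $\cB_1$. It has a cycle inside $M\setminus M'$ with probability at most $\sum_{l\ge1}(6x/m)^l\le1/2$. Condition on there being no such cycle. Then $r_{M'}(\sigma)=x$, so $\sigma_{M'}$ has a fixed sign. It takes each value with probability at most $2e^{2\Delta}/|M'|!$. Distinct edges of $\sigma_{M'}$ come from edge-disjoint pieces of cycles of $\sigma$ with interior points in $M\setminus M'$. Hence $\sigma_{M'}$ contains $z\ge1$ prescribed edges with probability at most
\[ 2\Big(\frac6m\sum_{l\ge0}(6x/m)^l\Big)^z\le(18/m)^z . \]
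Lemma~\ref{lem:ham} therefore gives $\pi\in\cA$ with $\pi_M\in\cA_1$, and $\sigma\in\cB_1$ with $r_{M'}(\sigma)=x$, such that $d_C(\pi_M,\sigma_{M'})\ge|M'|-2$. Since $r_M(\pi)=|Y|-\cyc(\pi,Y)$, two applications of Lemma~\ref{lem:layers}(a) give
\[ d_C(\pi,\sigma)=r_M(\pi)+x+d_C(\pi_M,\sigma_{M'})\ge m-\cyc(\pi,Y)-2. \]
So $Y$ is a kernel.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:phases}}\label{sec:proof}

We measure by a parameter $k$ how well a large clique fits into the layers around a subgroup. From any such fit we extract a spread subfamily, which points to a new subgroup. The whole clique, apart from a negligible part, fits around the new subgroup with parameter $1+o(k)$. So the best fit has $k=1$, and then all error terms vanish because they are integers.

\subsection{Proof of Theorem~\ref{thm:main}}

The theorem follows from this stability statement.

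\begin{proposition}\label{prop:stab}
Let $n$ be large, let $2\le D\le n$ be even, and put $\Lambda=\Lambda(D)$. Let $F\subseteq\cS_n$ have diameter at most $D-2$ and size at least $\Lambda/2$. After replacing $F$ by a translate, there are $m\ge2$ and $r\ge0$ with $m+2r=D$ for which the following holds. Let $T=N_r(\bA_m)$, and let $T_0$ consist of its members of sign $(-1)^r$. Then
\begin{enumerate}
\item[(a)] $F\cap T_0\ne\emptyset$ and $|F\setminus T|\le n^{-4}\Lambda$;
\item[(b)] if $F\not\subseteq T$, then $|T_0\setminus F|\ge n^{-2}\Lambda$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $k\ge1$ be the least integer such that, for some left translate of $F$ and some $M_0\subseteq[n]$, at least $\Lambda/4$ members $\pi$ satisfy $\dim(|M_0|,r_{M_0}(\pi))\le D+k$. Pass to that translate. Below, $o(k)$ denotes a quantity bounded by $\epsilon(n)k$, where $\epsilon(n)\to0$ depends only on $n$.

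\smallskip
\emph{Step 1: a spread subfamily.}
By Lemma~\ref{lem:sizes}(c), the layers around $\cS_{M_0}$ of dimension at most $D-2$ have at most $2\Lambda/n$ elements in total. At most $k+1$ other layers have dimension at most $D+k$. So one of these, say $L(M_0,r_0)$, contains a set $F_1\subseteq F$ of a single sign with $|F_1|\ge\Lambda/(10(k+1))$.

Put $R_1=e^{\sqrt{\log n}}$, and choose a set of points $B_0\subseteq[n]\setminus M_0$ maximizing $R_1^{|B_0|}|F_1[B_0]|$. Lemma~\ref{lem:restrict} gives $|B_0|=O(k)$. Let $N=M_0\cup B_0$. By \eqref{eq:tower}, there is $r\le r_0$ such that $F_2=F_1[B_0]\cap L(N,r)$ has size at least $|F_1[B_0]|/(|B_0|+1)$. Thus $|F_2|\ge\Lambda n^{-o(k)}$ and $\dim(|N|,r)\le D+O(k)$.

Put $R=\log^2n$, and choose a set $Z$ of features relative to $N$ maximizing $R^{|Z|}|F_2[Z]|$. Again $|Z|=O(k)$. Let $F'=F_2[Z]$, and let $B$ be the set of points in $Z$. By the choice of $B_0$,
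\[ R^{-|Z|}|F_2|\le|F'|\le|F_1[B_0\cup B]|\le R_1^{-|B|}(|B_0|+1)|F_2|. \]
It follows that
\begin{equation}\label{eq:Fprime}
|F'|\ge\Lambda n^{-o(k)}\qquad\text{and}\qquad|B|=o(k).
\end{equation}
Translate $F$ on the left by an element of $\cS_N$ so that the pairs in $Z$ take the form $(i,i)$. Let $M$ be $N$ with these points $i$ removed, and let $m=|M|$. Then $\pi_N=\pi_M$ for all $\pi\in F'$, so $F'\subseteq L(M,r)$. Also $\dim(m,r)\le D+O(k)$. For uniform $\pi\in F'$, the set
\[ \Phi(\pi)=(\mov_N(\pi)\setminus B)\cup\{(i,\pi_M(i)):i\in M\} \]
is $R$-spread. Apply Lemma~\ref{lem:layers}(c) with $N$, then Lemma~\ref{lem:layers}(a) with $M$, and then \eqref{eq:tower}. For all $\pi\in F'$ and $\sigma\in\cS_n$, this gives
\begin{equation}\label{eq:dist}
d_C(\pi,\sigma)\ge d_C(\pi_M,\sigma_M)+r+r_M(\sigma)-2|\mov_N(\pi)\cap\mov_N(\sigma)|.
\end{equation}

For $\sigma\in G\subseteq L(M,s)$, define the \emph{fibre} $G_\sigma=\{\tau_M:\tau\in G\cap\cS_M\sigma\}$. Densities, kernels and $\cyc$ for fibres refer to the symmetric group on $M$. We record one consequence of \eqref{eq:dist}.

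\begin{itemize}
\item[$(*)$] Suppose that all distances between $F'$ and $G$ are at most $d^*$. Let $\pi\in F'$ and $\sigma\in G$ satisfy $|\mov_N(\pi)\cap\mov_N(\sigma)|\le b$, and put $t=m+r+s-2b-d^*-2$. If $Y$ is a $\Delta$-kernel of $G_\sigma$, then $\{\rho\in F'_\pi:\cyc(\rho,Y)<t\}$ has density less than $e^{-\Delta}$.
\end{itemize}
Indeed, $\mov_N$ is constant on each coset $\cS_M\pi$. So \eqref{eq:dist} gives $\cyc(\rho,\rho')\ge t+2$ for all $\rho\in F'_\pi$ and $\rho'\in G_\sigma$, and $(*)$ follows from the definition of a kernel.

\smallskip
\emph{Step 2: the layer of $F'$ has almost the right dimension.}
We claim that
\begin{equation}\label{eq:dim}
D-1-o(k)\le\dim(m,r)\le D+o(k),\qquad\text{and}\qquad m\ge n^{0.1}\ \text{ or }\ m=o(k).
\end{equation}
The lower bound on the dimension follows from \eqref{eq:Fprime} and Lemma~\ref{lem:sizes}(c).

Suppose that $m<n^{0.1}$. Lemma~\ref{lem:spread} gives $\pi,\sigma\in F'$ with $\Phi(\pi)\cap\Phi(\sigma)=\emptyset$. Then $\pi_M^{-1}\sigma_M$ fixes no point of $M$, so \eqref{eq:dist} gives $D-2\ge m/2+2r-2|B|$. By Lemma~\ref{lem:sizes}(d), $|F'|\le\Lambda n^{2|B|-0.15m}$. Hence $m=o(k)$, and \eqref{eq:dim} follows.

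Suppose that $m\ge n^{0.1}$. Put $t=m+2r-2|B|-D$. We must show that $t\le o(k)$, so assume that $t\ge k/\log n$. Let $\Delta=\log(8\ell(m,r)/|F'|)=O(k\log n)$. Call $\sigma\in F'$ \emph{good} if $F'_\sigma$ has density at least $3e^{-\Delta}$ and $\sigma_M$ contains a $\Delta$-kernel of $F'_\sigma$. By Lemma~\ref{lem:kernel}, applied in each coset, at most $3e^{-\Delta}\ell(m,r)\le|F'|/2$ members are not good.

Lemma~\ref{lem:spread} gives good $\pi,\sigma_1,\sigma_2$ with pairwise disjoint sets $\Phi$. The kernels $Y_1,Y_2$ contained in $(\sigma_1)_M,(\sigma_2)_M$ have no common edge, and each has $O(k\log n)\le t\log^3m$ edges. Apply $(*)$ to each of them, with $G=F'$, $d^*=D-2$ and $b=|B|$. We find that the elements $\rho\in F'_\pi$ with $\cyc(\rho,Y_1)\ge t$ and $\cyc(\rho,Y_2)\ge t$ have density at least $e^{-\Delta}$. By Lemma~\ref{lem:count}, $e^{-\Delta}\le m^{-1.2t}$.

The proof of $(*)$ also shows that $t+2\le m$, so $\dim(m-t,r)=D+2|B|$. Therefore
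\[ |F'|\le8m^{-1.2t}\ell(m,r)\le8m^{-0.2t}\ell(m-t,r)\le8\Lambda n^{2|B|-0.02t}. \]
By \eqref{eq:Fprime}, $t=o(k)$. This proves \eqref{eq:dim}. In particular,
\begin{equation}\label{eq:delta}
\delta:=|F'|/\ell(m,r)\ge n^{-o(k)}.
\end{equation}

\smallskip
\emph{Step 3: the rest of $F$.}
Let $G\subseteq F\cap L(M,s)$ have size at least $n^{-5}\Lambda$. Let $d^*$ be the largest distance between a member of $F'$ and a member of $G$. We claim that
\begin{equation}\label{eq:cross}
\bar m+r+s\le d^*+2+o(k).
\end{equation}
Put $k'=k+\max(0,s-r)$. It suffices to prove \eqref{eq:cross} with error $o(k')$. Indeed, $d^*\le D-2$ and \eqref{eq:dim} then give $s-r\le1+o(k')$, so that $k'=O(k)$.

We have $\dim(m,s)\le D+O(k')$. Hence
\[ \Delta:=\log\big(8\max(\ell(m,s)/|G|,\,1/\delta)\big)=O(k'\log n). \]
Let $G^0$ consist of those $\sigma\in G$ for which $\sigma_M$ contains a $\Delta$-kernel of $G_\sigma$. By Lemma~\ref{lem:kernel}, $|G^0|\ge|G|/2$. Choose a set of points $B'\subseteq[n]\setminus N$ maximizing $R^{|B'|}|G^0[B']|$. Lemma~\ref{lem:restrict} gives $|B'|=O(k')$. For uniform $\sigma\in G^0[B']$, the set $\mov_N(\sigma)\setminus B'$ is $R$-spread.

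At most a quarter of the members $\pi$ of $F'$ have a fibre of density less than $\delta/4$. By Markov's inequality, at most a quarter have $|\Phi(\pi)\cap B'|>4|B'|/R$. Apply Lemma~\ref{lem:spread} to the remaining members and to $G^0[B']$. We obtain $\pi\in F'$ and $\sigma\in G^0$ such that $F'_\pi$ has density at least $\delta/4$ and
\[ b:=|\mov_N(\pi)\cap\mov_N(\sigma)|\le|B|+4|B'|/R=o(k'). \]

If $m<n^{0.1}$, then $\bar m\le2+o(k)$, and \eqref{eq:dist} gives $d^*\ge r+s-2b$, as required. Otherwise, put $t=m+r+s-2b-d^*-2$, and assume that $t\ge k'/\log n$. Let $Y$ be a $\Delta$-kernel of $G_\sigma$. It has at most $t\log^3m$ edges. By $(*)$ and the first bound of Lemma~\ref{lem:count},
\[ \delta/8\le\delta/4-e^{-\Delta}\le m^{-t/2}. \]
So $t=o(k)$ by \eqref{eq:delta}, which proves \eqref{eq:cross}.

\smallskip
\emph{Step 4: proof of (a).}
If the layer $L(M,s)$ contains at least $n^{-5}\Lambda$ members of $F$, then \eqref{eq:cross} and \eqref{eq:dim} give
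\[ \dim(m,s)=2(\bar m+r+s)-\dim(m,r)\le D+1+o(k). \]
Such layers contain all but at most $n^{-4}\Lambda$ members of $F$. The minimality of $k$ gives $k\le1+o(k)$, and so $k=1$. Every term $o(k)$ in \eqref{eq:dim} and \eqref{eq:cross} is now less than $1$ and can be dropped.

Thus $m=0$ or $m\ge n^{0.1}$, and $\dim(m,r)\in\{D-1,D\}$. The odd value $D-1$ would force $m\ge n^{0.1}$, and then Lemma~\ref{lem:sizes}(c) would give $|F'|\le2\Lambda n^{-0.1}$, contrary to \eqref{eq:Fprime}. So $\dim(m,r)=D$, and $m$ is even.

By conjugation, assume that $M=[m]$. We may also assume that $F'$ has sign $(-1)^r$. This is automatic if $m=0$, and otherwise we multiply on the left by $(1\ 2)$ if necessary. Put
\[ T=\{\pi:r_M(\pi)<r\}\cup\{\pi:r_M(\pi)=r\text{ and $\pi_M$ is even}\}. \]
This set is $N_r(\bA_{\bar m})$, so $\bar m$ is the integer called $m$ in the statement. We have $F'\subseteq T_0$.

By \eqref{eq:cross}, each layer with $s>r$ contains fewer than $n^{-5}\Lambda$ members of $F$. The members of $F\cap L(M,r)$ outside $T$ have odd distances from $F'$, so $d^*\le D-3$ for this set. By \eqref{eq:cross}, it too has size less than $n^{-5}\Lambda$. This proves (a). The layers with $s<r$ have at most $2\Lambda/n$ elements in total, so we also obtain $\ell(m,r)\ge\Lambda/4$.

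\smallskip
\emph{Step 5: proof of (b).}
Let $\sigma\in F\setminus T$ and $s=r_M(\sigma)$. We construct many $\pi\in L(M,r)$ with $\pi_M$ even and $d_C(\pi,\sigma)\ge D-1$. All of them lie in $T_0\setminus F$.

First we choose $\pi_M$. If $m=0$, there is one choice, and $s>r$. Otherwise, let $\zeta\in\cS_m$ be any $m$-cycle. If $\sigma_M$ is odd, take $\pi_M=\sigma_M\zeta$. If $\sigma_M$ is even, then $s>r$, and we take $\pi_M=\sigma_M\zeta\,(1\ 2)$. In every case there are at least $m!/n$ choices of an even $\pi_M$, and they satisfy
\[ d_C(\pi_M,\sigma_M)\ge\bar m-2,\qquad d_C(\pi_M,\sigma_M)+r+s\ge D-1. \]
By Lemma~\ref{lem:layers}(c), every extension of $\pi_M$ to $\pi\in L(M,r)$ without exceptional steps is suitable. There are never more than $r$ exceptional steps, so if $r=0$ or $s>3r+1$, then all extensions are suitable.

Suppose that $r\ge1$ and $s\le3r+1$. Choose the $r$ active points of $\pi$, and then the values $a_i(\pi)$ in increasing order of $i$. Each intermediate quotient has cycles of length at most $m+r+s+1\le2D$. To avoid exceptional steps, we must therefore avoid at most $2D$ values of $a_i(\pi)$, and only when $i$ is active for $\sigma$. So there are at least $e_r(y)$ suitable extensions. Here $y$ is obtained from $(m,\dots,n-1)$ by lowering at most $3r+1$ entries, each by at most $2D$ and not below zero.

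Lower these entries one at a time. Let $x$ be the current vector, and let $x'$ be $x$ without the entry being lowered. By \eqref{eq:esym} and Lemma~\ref{lem:sizes}(b),
\[ r\,e_r(x)\ge r\,e_r(x')\ge\binom{n-m-4r}{2}e_{r-1}(x')=\Omega(n^2)\,e_{r-1}(x'). \]
Each lowering subtracts at most $2D\,e_{r-1}(x')$, so it multiplies $e_r$ by $1-O(Dr/n^2)=1-o(1)$. As $Dr^2\le rD^2=O(n^2)$, the product of these factors is $\Omega(1)$. In all cases we have constructed $\Omega(\ell(m,r)/n)\ge n^{-2}\Lambda$ suitable permutations.
\end{IEEEproof}

We now deduce Theorem~\ref{thm:main}. Let $W$ be the maximum of $|N_r(\cS_m)|$ over $m\ge2$ with $m+2r=D$. Every layer of dimension $D$ lies in a translate of one of these sets, so $W\ge\Lambda$. Let $F$ be a largest clique of $\cG_{n,d}$.

If $d=D-2$, then $|F|\ge W/2\ge\Lambda/2$ by \eqref{eq:sizes}, so Proposition~\ref{prop:stab} applies. If $F\not\subseteq T$, it gives $|T\setminus F|>|F\setminus T|$, and $T$ is a larger clique. Hence $F=T$.

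If $d=D-1$, then $|F|\ge W$, and each sign class of $F$ has diameter at most $D-2$. Let $F_0$ be a sign class with $|F_0|\ge W/2$, and apply Proposition~\ref{prop:stab} to it. Since $F_0$ meets $T_0$, it has the same sign, so $F_0\setminus T_0=F_0\setminus T$. As before, $|F_0|\le|T_0|$, with equality only if $F_0=T_0$. But $T_0$ is a sign class of $N_r(\cS_m)$, so it is a translate of $N_r(\cS_m)\cap\bA_n$ and has size at most $W/2$. Thus $F_0=T_0$ and $|F_0|=W/2$. The other sign class then has size at least $W/2$, and the same argument applies to it. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:phases}}

Write $\ell_r=\ell(D-2r,r)$ for $0\le r<D/2$. By \eqref{eq:rec} and Lemma~\ref{lem:sizes}(c), the layers of dimension $D$ with $m\le1$ have size at most $\Lambda/2+\Lambda/n$, so $\Lambda=\max_r\ell_r$. The terms with $j<r$ in \eqref{eq:sizes} total $O(\Lambda/n)$. Hence a maximizing pair in \eqref{eq:main} has $\ell_r=(1-O(1/n))\Lambda$, and Lemma~\ref{lem:sizes}(b) applies to it if $r\ge1$.

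Let $m=D-2r$, and suppose that $1\le r=o(n)$ and $n-m=\Omega(n)$. By \eqref{eq:esym}, the ratio $e_r/e_{r-1}$ at $(m,\dots,n-1)$ is $(1+o(1))(n^2-m^2)/(2r)$. By the same identity, deleting the entries $m$ and $m+1$ multiplies $e_{r-1}$ by $1-O(r/n)$. Therefore
\begin{equation}\label{eq:ratio}
\frac{\ell_r}{\ell_{r-1}}=(1+o(1))\frac{n^2-m^2}{2r(m+1)(m+2)} .
\end{equation}

\emph{Part (i).} By Lemma~\ref{lem:sizes}(b), the choice $m=2$ can be optimal only if $D=O(n^{2/3})$. So let $D=xn^{2/3}$ with $x$ bounded, and write $m=D-2r=\mu n^{2/3}$. By \eqref{eq:ratio},
\[ \log\frac{\ell_r}{\ell_{D/2-1}}=\sum_{u=2,4,\dots,m-2}\left(\log\frac{(u+1)(u+2)(D-u)}{n^2}+o(1)\right). \]
If $\mu$ is at most a small constant $\mu_0$, every term is at most $-1$. Uniformly for $\mu_0\le\mu\le x$, the sum equals $\frac12n^{2/3}(J(x,\mu)+o(1))$, where
\[ J(x,\mu)=\int_0^\mu\log\big(u^2(x-u)\big)\,du=2\mu\log\mu+x\log x-(x-\mu)\log(x-\mu)-3\mu . \]
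The function $J$ is strictly increasing in $x$. So the threshold is the least $x$ with $\max_{\mu_0\le\mu\le x}J(x,\mu)\ge0$. At this $x$ the maximum is zero. It is attained in the interior, because $J(x,\mu_0)<0$ and the integrand is negative near $u=x$. Hence $\mu^2(x-\mu)=1$ and $J=x\log(\mu^2x)-3\mu=0$. Putting $w=\mu^2x=1+\mu^3$, we get $w\log w=3(w-1)$ and $x=w(w-1)^{-2/3}=c_0$.

\emph{Part (ii).} If a maximizing pair has $r\ge1$, then \eqref{eq:ratio} applies to it and $\ell_r/\ell_{r-1}\ge1-o(1)$. So $m\le(1/\sqrt3+o(1))n$, while $D=m+O(n^{2/3})$. This gives the first assertion. If $2\le d\le(1/\sqrt3-\varepsilon)n$, then \eqref{eq:ratio} gives $\ell_1/\ell_0\ge1+\Omega(\varepsilon)$, so $r=0$ is not optimal.

\emph{Part (iii).} Put $\kappa=n^2/(2D^2)$. Then $\kappa\to\infty$ and $\kappa=o(D)$. A maximizing pair has $r=O(\kappa)$ by Lemma~\ref{lem:sizes}(b). For such $r$, \eqref{eq:ratio} gives $\ell_r=D!\,((1+o(1))\kappa)^r/r!$, and the maximum of this expression is $D!\,e^{(1+o(1))\kappa}$. This proves Theorem~\ref{thm:phases}.

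\begin{remark}
We have not computed $n_0$, and we do not know whether \eqref{eq:main} holds for every $n$. For odd $d$, a largest clique need not be a single translate of $N_r(\cS_m)$. For example, if $m\le n-2$ is even, then $\bA_m\cup\bA_m\,(m{+}1\ \,m{+}2)$ has the same size and diameter as $\cS_m$.
\end{remark}

\end{document}
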